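# Eigenspace Movement Without an Eigengap: Uniform Stability of Rolling Principal Subspaces and Its Limits

Claude

*Autonomous unpublished manuscript*

**Abstract.** The Davis–Kahan band for the movement of a rolling top-$K$ eigenspace becomes trivial once the estimation error is comparable to the population eigengap. We ask whether the eigenspace then really jumps between overlapping windows of i.i.d. data. We first prove a mean-square band in which the $K$th eigenvalue replaces the gap, for every law with finite variance. Our main result covers dimension proportional to the window length $M$, where the estimation error need not vanish. Under a bound on a high moment of the one-dimensional marginals, the expected squared daily movement is at most $M^{-c}$, uniformly over all covariance matrices and all dependence between coordinates. The reason is that the relative sample gap exceeds $M^{-1+c}$ with probability at least $1-M^{-c}$. Without the moment bound the conclusion fails. If the dimension is of larger order than $M$, there are laws under which the leading eigenvector turns through nearly a right angle on almost every date.

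## 1 Introduction

A monitor that compares today's leading eigenspace with yesterday's is comparing two estimates built from almost the same data. Koman (2026) controls their distance by measuring each against the population eigenspace. The resulting band is of order estimation error over eigengap. With a narrow gap, and typically when dimension and window length are comparable, it rests at $\sqrt{2K}$, the largest possible distance. The first-order null law in the same paper also divides by population gaps.

Two estimates can be far from their target and still be close to each other, so the saturation could be an artifact of the proof. Can the sample eigenspace really jump from one date to the next while the distribution of the data stays fixed?

We show that the absence of a population gap is never enough to cause this. Theorem 1 bounds the mean squared movement by the estimation error divided by the $K$th eigenvalue. Theorem 2 shows that, under marginal moment bounds, the movement vanishes even in the proportional regime. It assumes nothing about the spectrum of the covariance or the dependence between coordinates. Theorem 3 shows that jumps do occur if either the moment bound or the restriction on the dimension is removed.

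Theorem 2 rests on a symmetry. The product of the top $K$ sample eigenvalues is as likely to rise as to fall when the window advances. A near-tie at the cut would make it tend to rise, because the new window can choose the better of two directions. Near-ties must therefore be rare.

Section 2 sets up notation. Section 3 proves the gap-free band, Section 4 treats the proportional regime, and Section 5 gives the unstable laws. Section 6 states what is left open. The longer proofs are in Appendix A.

## 2 Setting and notation

Let $r,r_1,r_2,\dots$ be i.i.d. in $\mathbb R^N$ with $\Sigma=\mathbb E\,rr^\top$. For a stride $1\le s\le M$ and a cut $K<N$, put
$$
S=\frac1M\sum_{i=1}^{M}r_ir_i^\top,\qquad S'=\frac1M\sum_{i=s+1}^{s+M}r_ir_i^\top,\qquad \widehat D_K=\|P_K(S')-P_K(S)\|_F .
$$
Here $P_K(A)$ projects onto the top $K$ eigenvectors of $A$. Eigenvectors are chosen by a fixed measurable function of the matrix, which settles ties. Shrinkage that preserves the eigenvectors and their order leaves $\widehat D_K$ unchanged. We do not assume $\mathbb Er=0$, and Theorems 2 and 3 also cover demeaned windows.

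We write $|\cdot|$ for the Euclidean norm, $\|\cdot\|$ for the operator norm and $\|\cdot\|_p$ for the $L^p$ norm. The estimation error and the relative sample gap are
$$
\eta=\|S-\Sigma\|,\qquad \gamma_K=1-\lambda_{K+1}(S)/\lambda_K(S),
$$
with $\gamma_K=0$ if $\lambda_K(S)=0$.

Two rank-$K$ projectors are at squared Frobenius distance at most $2K$. We also use the curvature lemma of Vu and Lei (2013): for $A\succeq0$ and every rank-$K$ projector $P'$,
$$
\operatorname{tr}\big[(P_K(A)-P')A\big]\ \ge\ \tfrac12\big(\lambda_K(A)-\lambda_{K+1}(A)\big)\|P_K(A)-P'\|_F^2. \tag{1}
$$

## 3 A band without the eigengap

Gap-free bounds are known for the reconstruction error of PCA (Reiß and Wahl, 2020), and expected optimism is known to equal the average leave-one-out change in the loss (Bousquet and Elisseeff, 2002). Neither statement locates the subspace. The next lemma does so, because a sample tie itself forces optimism.

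**Lemma 1 (Movement and optimism).** *Let $A=\sum_{i\le n}x_ix_i^\top$ and $P=P_K(A)$, and let $P_i$ be any top-$K$ projector of $A-x_ix_i^\top$. Put*
$$
\bar d=\frac1n\sum_i\|P-P_i\|_F^2,\qquad O=\sum_i x_i^\top(P-P_i)x_i .
$$
*Then $\lambda_K(A)\,\bar d\le 2(K+1)\,O$.*

*Proof.* Let $u_k$ be the eigenvectors of $A$, let $g=\lambda_K(A)-\lambda_{K+1}(A)$, and let $o_i$ be the $i$th term of $O$. The projector $P_i$ maximizes $\operatorname{tr}[P'(A-x_ix_i^\top)]$ over rank-$K$ projectors $P'$. Comparing it with $P'=P$ and using (1) gives $o_i\ge \frac g2\|P-P_i\|_F^2$. Hence $ng\bar d\le2O$.

Next let $P'$ project onto $u_1,\dots,u_{K-1}$ and a unit vector of $\operatorname{span}(u_K,u_{K+1})$ orthogonal to $x_i$. Since $\operatorname{tr}(P'A)\ge\operatorname{tr}(P_iA)-g$, this comparison gives $o_i\ge(u_K^\top x_i)^2-g$. Summing yields $\lambda_K(A)\le O+ng$. Multiply by $\bar d$ and use $\bar d\le2K$ in the first term. ∎

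**Theorem 1 (Gap-free band).** *If $\mathbb E|r|^2<\infty$ and $\lambda_K(\Sigma)>0$, then*
$$
\mathbb E\,\widehat D_K^2\ \le\ 8K(K+2)\,s\,\frac{\mathbb E\,\eta}{\lambda_K(\Sigma)} .
$$

*Proof.* The second window is the first with $s$ observations resampled. By the Efron–Stein inequality, applied conditionally on the shared observations, it suffices to treat $s=1$.

Apply Lemma 1 with $n=M+1$ and $x_i=r_i/\sqrt n$. The two windows have projectors $P_n$ and $P_1$, so $\mathbb E\widehat D_K^2\le4\,\mathbb E\bar d$. The matrix $A$ is the average of $n$ matrices distributed as $S$. Convexity therefore gives $\mathbb E\|A-\Sigma\|\le\mathbb E\eta$ and $\mathbb E\operatorname{tr}(PA)\le\mathbb E\operatorname{tr}(P_K(S)S)$. Since $P_i$ is independent of $r_i$,
$$
\mathbb E\,O\le\mathbb E\operatorname{tr}\big[P_K(S)(S-\Sigma)\big]\le K\,\mathbb E\eta. \tag{2}
$$
By Weyl's inequality, $\lambda_K(\Sigma)\bar d\le2(K+1)O+2K\|A-\Sigma\|$. Take expectations. ∎

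For $K=s=1$ the order is sharp. If $r$ is uniform on $\{\pm e_1,\pm e_2\}$ and $M$ is odd, both sides are of order $M^{-1/2}$.

The middle term of (2) is the difference between the sample and oracle variances of the top block. These produce the two opposite absorption-ratio biases in Koman (2026, Proposition 11), which persist when $N/M$ has a positive limit. A different argument is needed in that regime.

## 4 Uniform stability in the proportional regime

### 4.1 The main result

The sensitivity of eigenvectors to resampling was studied by Chatterjee (2014), Bordenave, Lugosi and Zhivotovskiy (2020), and Zhu and Kunisky (2026) for Wigner-type matrices. Wang (2023) found the sharp threshold for PCA with independent entries and identity covariance, and named a gap estimate as the missing ingredient for general covariance.

One observation typically moves a leading eigenvalue by a relative amount $1/M$, so the useful gap estimates are those above this scale. Christoffersen et al. (2025) bound the probability of gaps below it, for i.i.d. entries and well-conditioned $\Sigma$. Edge universality gives the exact scale $M^{-2/3}$ at regular edges of models with independent entries (Knowles and Yin, 2017). Its recent extensions to dependent coordinates (Fan et al., 2026; arXiv:2612.21535; arXiv:2612.24223) use further structure, such as concentration of quadratic forms. Those results are sharper where they apply. The following theorem needs only one-dimensional moments.

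**Theorem 2 (Uniform stability).** *There are absolute constants $\varepsilon,c>0$ and $M_0$ with the following property. Let $M\ge M_0$, $K\le M^\varepsilon$ and $K<N\le M^{1+\varepsilon}$. Suppose that $\Sigma$ is invertible and that, with $p=1/\varepsilon$,*
$$
\|w^\top r\|_p\le M^{\varepsilon}\|w^\top r\|_2\qquad\text{for all }w\in\mathbb R^N. \tag{3}
$$
*Then*
$$
\mathbb P\big(\gamma_K\le M^{-1+c}\big)\le M^{-c}\qquad\text{and}\qquad\mathbb E\,\widehat D_K^2\le s\,M^{-c}.
$$
*The same holds for demeaned windows if $r-\mathbb Er$ satisfies the hypotheses.*

For large $M$, condition (3) holds for uniformly sub-Gaussian laws, log-concave laws and elliptical laws with bounded standardized $p$th moments. The law may be discrete. The spectrum of $\Sigma$ may contain ties, critical spikes and eigenvalues of arbitrarily different sizes.

**Conventions.** We write $X\lesssim Y$, or $X=\tilde O(Y)$, for $|X|\le M^{C\varepsilon}Y$ with $C$ absolute. "With high probability" (w.h.p.) means with failure probability at most $M^{-D}$ for any prescribed absolute $D$, on which $C$ may depend. The constant $c_0$ below is chosen first, then $\varepsilon$, then $M_0$.

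Put $a_i=\Sigma^{-1/2}r_i/\sqrt M$. By (3) and the inequalities of Minkowski and Markov, $|a_i|^2\lesssim1$ w.h.p. Replace $r_i$ by zero when this bound fails. W.h.p. neither window changes, and by Cauchy–Schwarz the form $\Sigma$ changes by a factor of at most 2. After whitening again we may assume
$$
\mathbb E\,aa^\top=I/M,\qquad |a|^2\le\rho,\quad 1\le\rho\lesssim1,\qquad\|w^\top a\|_p\lesssim|w|/\sqrt M. \tag{4}
$$

### 4.2 Few eigenvalues lie near the top

Square-root decay of a limiting density at its edges is classical (Silverstein and Choi, 1995). It is also known for matrix Dyson equations under a flatness condition (Alt, Erdős and Krüger, 2020). We need only an upper bound on the eigenvalue count, but it must be uniform over the model.

**Proposition 1 (Uniform edge count).** *There is an absolute $c_0\in(0,1/100)$ such that the following holds under (4). Let $A$ be any deterministic symmetric matrix, let $M/2\le n\le M$, and put $H=A+\sum_{i\le n}a_ia_i^\top$. If $\mathbb E\,\#\{j:\lambda_j(H)>0\}\le M^{3/5}$, then*
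$$
\mathbb E\,\#\{j:\lambda_j(H)\ge-x\}\le18\,Mx^{3/2}\qquad\text{for }M^{-c_0}\le x\le1 .
$$

*Proof.* See Appendix A.2, which compares the mean resolvent at three points and obtains a cubic inequality. ∎

### 4.3 Near-ties are rare

**Proposition 2 (The sample gap).** *Let $\ell=\lfloor M^{c_0/32}\rfloor$. Under (4), with $K$ and $N$ as in Theorem 2,*
$$
\mathbb P\big(\gamma_K\le\ell^{1/4}/M\big)\lesssim\ell^{-1/2}.
$$

*Proof.* See Appendix A.3. ∎

The proof applies the symmetry described in the introduction at stride $\ell$. The difficulty is overfitting. Departing observations have larger scores on the sample eigenvectors than arriving ones, by a factor that does not tend to one. Proposition 1 lets us compute this factor, for a whole block of observations, from the data outside the block. It is a version of the leave-one-out correction used in high-dimensional regression (El Karoui et al., 2013). Once it is built into the test vectors, arrivals and departures balance, and a near-tie leaves a surplus of order $\sqrt\ell/M$.

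### 4.4 From the sample gap to the movement

**Lemma 2 (Relative perturbation bound).** *Let $(\lambda_k,u_k)$ be the eigenpairs of $S$ and suppose $\gamma_K>0$. For $0\preceq E\preceq S$, put $h=\sum_{k\le K}u_k^\top Eu_k/\lambda_k$. Then*
$$
\|P_K(S)-P_K(S-E)\|_F^2\le8Kh/\gamma_K .
$$

*Proof.* The claim is trivial for $h>1/4$. Otherwise put $G=(S+\lambda_KI)^{-1}$. The compressions of $G^{1/2}EG^{1/2}\succeq0$ to the top block and to its complement have norms at most $h$ and $1/2$. Its norm is therefore at most $3/4$. For $f(t)=t/(t+\lambda_K)$ this gives
$$
0\preceq f(S)-f(S-E)\preceq4\lambda_KGEG .
$$
Since $f(\lambda_K)-f(\lambda_{K+1})\ge\gamma_K/4$, inequality (1) for $f(S)$ and the optimality of $P_K(S-E)$ for $f(S-E)$ yield
$$
\frac{\gamma_K}8\|P_K(S)-P_K(S-E)\|_F^2\le\sum_{k\le K}\frac{4\lambda_K\,u_k^\top Eu_k}{(\lambda_k+\lambda_K)^2}\le h.\qquad∎
$$

*Proof of Theorem 2.* The gap bound follows from Proposition 2. For the movement, compare each window with the shared part $S-E$, where $E=M^{-1}\sum_{i\le s}r_ir_i^\top$. Exchangeability gives $\mathbb E[h\mid S]=Ks/M$ when $\gamma_K>0$. Hence
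$$
\mathbb E\widehat D_K^2\le8K\,\mathbb P\big(\gamma_K\le\ell^{1/4}/M\big)+32K^2s\,\ell^{-1/4}\lesssim s\,\ell^{-1/4}.
$$

For demeaned windows, assume $\mathbb Er=0$ and apply the result at the cut $K+1$ to $(\omega,r)\in\mathbb R^{N+1}$, where $\omega$ is a constant. The hypotheses hold uniformly in $\omega$ up to factors of 2, which the conventions absorb. The new sample matrix is $gg^\top+0\oplus(S-\bar r\bar r^\top)$ with $g=(\omega,\bar r)$.

As $\omega\to\infty$, its top eigenvector tends to the first axis and its other eigenvalues tend to those of $S-\bar r\bar r^\top$. Its top-$(K+1)$ projector tends to $1\oplus P_K(S-\bar r\bar r^\top)$ whenever the limiting gap is positive. Fatou's lemma gives both claims after decreasing $c$. ∎

## 5 Laws that attain the cap

**Theorem 3 (Daily right angles).** *Let $K=s=1$. The following hold for both raw and demeaned windows.*

1. *If $M\to\infty$ and $N/M\to\infty$, there are finitely supported laws on $\mathbb R^N$ with $\widehat D_1\to\sqrt2$ in probability.*
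2. *There are absolute $c',N_0>0$ such that, for $N_0\le N\le M$, some finitely supported law on $\mathbb R^N$ has $\mathbb P(\widehat D_1\ge1.4)\ge c'\sqrt{N/M}$.*
3. *For every large $M$ there are a dimension $N$ and a law, sub-Gaussian relative to $\Sigma$ with an absolute constant, such that $\mathbb P(\widehat D_1\ge1.4)\ge1/10$.*

*Proof.* See Appendix A.4. ∎

By part 2, condition (3) cannot be dropped at any fixed ratio $N/M\in(0,1]$. By part 3, the restriction on $N$ cannot be dropped either.

In the construction, rare observations create many eigenvalues that accumulate geometrically below a common level. The other observations act as a counter, and each value of the counter selects a different rare direction as the leading eigenvector.

## 6 Discussion

Identification and stability of an eigenspace are separate properties. Under the hypotheses of Theorem 2, the rule $\widehat D_K>(sM^{-c}/\alpha)^{1/2}$ has size at most $\alpha$ for every covariance matrix, and at fixed stride its threshold tends to zero. For the same reason, the vanishing of the daily movement does not show that the eigenspace estimates anything. It occurs for $\Sigma=I$ as well.

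**Limitations and open problems.** Theorem 2 gives a polynomial rate but no usable numerical threshold. We have not computed $c$ or $\varepsilon$, and the proof makes both very small. The example after Theorem 1 shows that $c\le1/2$. The moment order $p$ is correspondingly large, so $t_5$ returns are covered by Theorem 1 but not by Theorem 2. We do not know whether four moments suffice in the proportional regime. Nor do we know the largest dimension that guarantees stability with no moment assumption; Theorem 3 shows only that it is $o(M)$. All results assume independent observations.

## Appendix A Proofs

### A.1 A concentration bound

**Lemma 3.** *Assume (4). Let $A$ be a deterministic matrix with $N$ columns, let $\theta$ take values in $[0,1]$, and let $n\le2M$. Put $Y_i=\theta(a_i)Aa_ia_i^\top A^\top$, $\mu=n\|A\|^2/M$ and $b=\|A\|_F^2/M$. Then w.h.p.*
$$
\max_{i\le n}|Aa_i|^2\lesssim b,\qquad\Big\|\sum_{i\le n}(Y_i-\mathbb EY_i)\Big\|\lesssim\sqrt{\mu b}+b,\qquad\Big\|\sum_{i\le n}Y_i\Big\|\lesssim\mu+b .
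$$

*Proof.* Minkowski's inequality gives $\||Aa|^2\|_{p/2}\lesssim b$, and Markov's inequality gives the first claim. Truncating at that level changes the mean of the sum by at most $b$.

The matrix Bernstein inequality (Tropp, 2012) states that a sum of independent centered symmetric $d\times d$ matrices, each of norm at most $R$, has norm above $t$ with probability at most $2d\exp(-t^2/(2v+2Rt/3))$. Here $v$ is the norm of the sum of their mean squares. Apply it on the range of $A$, with $d\le N$, $R\lesssim b$ and $v\lesssim\mu b$. ∎

In particular $\|\sum_{i\le n}a_ia_i^\top\|\lesssim1$ w.h.p. This norm never exceeds $n\rho$, so the exceptional event can be ignored in the expectations below.

### A.2 The edge count (Proposition 1)

The leave-one-out calculation follows the usual route to Marchenko–Pastur equations (Silverstein and Bai, 1995), except that the quadratic forms $a^\top Ga$ are left random.

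Put $y=M^{-1/100}\le x$ and $V=H-A$. Call a quantity *small* if it is $\tilde O(yx^{-C})$ with $C$ absolute, and write $\approx$ for equality up to a small error. Errors in matrices are measured by $(\mathbb E\|\cdot\|_F^2/M)^{1/2}$. We choose $c_0$ so that every small quantity below is $o(x^{3/2})$.

*Step 1: real resolvents.* Let $H_-=\max(-H,0)$ and let $\Pi_+$ project onto the positive spectrum of $H$. For $j=1,2,3$ put
$$
\mathcal R_j=(jx+\mathrm iy-H)^{-1},\qquad R_j=(jx+H_-)^{-1},\qquad G_j=\mathbb ER_j .
$$
The difference $\mathcal R_j-R_j$ has norm at most $y/x^2$ on the kernel of $\Pi_+$ and at most $2/y$ on its range. As $\mathbb E\operatorname{tr}\Pi_+\le M^{3/5}$, we have $\mathcal R_j\approx R_j$. Write $a=a_1$. By exchangeability and isotropy,
$$
\mathbb E|\Pi_+a|^2=n^{-1}\mathbb E\operatorname{tr}(\Pi_+V)\lesssim M^{-2/5},\qquad\mathbb E\,a^\top(\mathbb E\Pi_+)a\le M^{-2/5}. \tag{5}
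$$

*Step 2: removing one observation.* Let $\mathcal R_j^\circ$ be $\mathcal R_j$ with $a$ omitted, and put $q_j=a^\top\mathcal R_j^\circ a$. The Sherman–Morrison formula gives
$$
\mathcal R_j-\mathcal R_j^\circ=\frac{\mathcal R_j^\circ aa^\top\mathcal R_j^\circ}{1-q_j},\qquad\mathcal R_j^\circ a=(1-q_j)\mathcal R_ja,\qquad(1-q_j)(1+a^\top\mathcal R_ja)=1. \tag{6}
$$
Thus $|1-q_j|^{-1}\lesssim1/y$. By (4), removing an observation changes a matrix element between fixed unit vectors by $\tilde O(y^{-3}/M)$ in $L^2$. It follows that $\|\mathbb E\mathcal R_j^\circ-\mathbb E\mathcal R_j\|\lesssim y^{-3}/M$. By Efron–Stein, also $\operatorname{Var}(q_j\mid a)\lesssim y^{-6}/M$.

Put $m_j=a^\top G_ja$. These bounds, (5), and the inequalities of Markov and Chebyshev show that, outside an event of probability $M^{-1/3}$,
$$
q_j\approx m_j,\qquad\mathcal R_ja\approx R_ja .
$$
Off that event, (6) gives $(1-m_j)(1+a^\top R_ja)\approx1$. The second factor lies in $[1,2\rho/x]$, so $1-m_j\ge x/(3\rho)$. Define
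$$
t_j=1/\max\{1-m_j,\ x/(3\rho)\},\qquad\Theta_j=n\,\mathbb E[t_jaa^\top].
$$
The $t_j$ depend only on $a$ and satisfy $t_1\ge t_2\ge t_3\ge1$. Off the exceptional event, $t_j=1/(1-m_j)$ and $R_ja\approx t_j\mathcal R_j^\circ a$. Both sides of the last relation are always $\tilde O(y^{-2})$, so it also holds in $L^2$.

For any random vector $\zeta$, Bessel's inequality gives $\|n\,\mathbb E[\zeta a^\top]\|_F^2\le M\,\mathbb E|\zeta|^2$. Therefore
$$
\mathbb E[R_jV]=n\,\mathbb E[R_jaa^\top]\approx(\mathbb E\mathcal R_j^\circ)\Theta_j\approx G_j\Theta_j. \tag{7}
$$

*Step 3: a resolvent identity for the means.* Let primes denote an independent copy. Then
$$
\mathcal R_j-\mathcal R'_{j+1}=\mathcal R_j(xI+V-V')\mathcal R'_{j+1}.
$$
Replace each $\mathcal R$ by $R$. Error terms containing $\Pi_+$ or $\Pi_+'$ are $\tilde O(M^{-1/5}y^{-2})$, and the others are $\tilde O(yx^{-3})$. Taking expectations and using (7) and its transpose, we obtain for $j=1,2$
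$$
\Gamma_j:=G_j-G_{j+1}\approx G_j\Omega_jG_{j+1},\qquad\Omega_j:=xI+\Theta_j-\Theta_{j+1}\succeq0. \tag{8}
$$
The $G_j$ and $\Omega_j$ have operator norm $\tilde O(1/x)$.

*Step 4: a cubic inequality.* Substitute $G_1=G_2+\Gamma_1$ and $G_3=G_2-\Gamma_2$ in (8), and use the transpose of (8). This gives
$$
\Gamma_1\approx G_2\Omega_1G_2+G_2\Omega_1G_1\Omega_1G_2,\qquad\Gamma_2\approx G_2\Omega_2G_2-G_2\Omega_2G_3\Omega_2G_2 .
$$
Both five-fold products are positive semidefinite. Hence $M^{-1}\operatorname{tr}(\Omega_1\Gamma_2-\Omega_2\Gamma_1)$ is bounded above by a small quantity. With $d_j=m_j-m_{j+1}\ge0$, this normalized trace equals
$$
x\,\mathbb E(d_2-d_1)+\frac nM\,\mathbb E\big[(t_1-t_2)d_2-(t_2-t_3)d_1\big].
$$
The exceptional event contributes a small amount. Off it, $t_j-t_{j+1}=t_jt_{j+1}d_j$, so the bracket equals $t_1t_2t_3\,d_1d_2(d_1+d_2)$.

Since $R_2-R_3\succeq(R_1-R_2)/3$, we have $d_2\ge d_1/3$, and the bracket is at least $\frac49d_1^3$. By Jensen's inequality,
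$$
\tfrac29(\mathbb Ed_1)^3\le x\,\mathbb Ed_1+x^{3/2},
$$
which forces $\mathbb Ed_1\le3\sqrt x$. Finally, $M\,\mathbb Ed_1=\mathbb E\operatorname{tr}(R_1-R_2)$, and each eigenvalue of $H$ in $[-x,\infty)$ contributes at least $1/(6x)$ to this trace. ∎

### A.3 The sample gap (Proposition 2)

Take the stride to be $\ell$. Let $J_-=\{1,\dots,\ell\}$ and $J_+=\{M+1,\dots,M+\ell\}$ index the departures and arrivals, and let $J=J_-\cup J_+$. Put
$$
\beta=\ell^{-8},\qquad T=\lceil M\beta^5\rceil,
$$
so that $\beta^4\ge M^{-c_0}$. Call observations $1,\dots,T$ the *block* and observations $T+1,\dots,M$ the *base*.

Let $W$, $W'$ and $W_0$ be the sums of $a_ia_i^\top$ over the first window, the second window and the base. Put $B=\Sigma^{-1}$ and $S_0=\Sigma^{1/2}W_0\Sigma^{1/2}$. Let $X=[a_1,\dots,a_T]$, and let $\bar X$ be $X$ with the arrivals appended.

*Step 1: the base.* For $k\le K$ put $z_k=\lambda_k(S_0)$ and $H_k=W_0-z_kB$. Let $\Pi_k$ be the spectral projector of $H_k$ on $[-\beta^4,\infty)$. Let $R_k$ equal $(-H_k)^{-1}$ on the kernel of $\Pi_k$ and zero on its range, so that $0\preceq R_k\preceq\beta^{-4}I$. We claim that, with probability $1-O(K/M)$, for all $k\le K$,
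$$
\operatorname{rank}\Pi_k\lesssim M\beta^6,\qquad\operatorname{tr}R_k\lesssim M,\qquad\operatorname{tr}R_k^2\lesssim M\beta^{-2}. \tag{9}
$$

Let $z$ be the $1/M$-quantile of $z_k$ and put $H=W_0-zB$. By interlacing, replacing one observation changes the number of eigenvalues of $H$ in a half-line by at most one. By McDiarmid's inequality such a count deviates from its mean by $t$ with probability at most $2e^{-2t^2/M}$, as in Guntuboyina and Leeb (2009).

With probability at least $1/M$ we have $z_k\le z$, and then $H$ has fewer than $k$ positive eigenvalues. Their expected number is therefore at most $M^{3/5}$. By Proposition 1 and the same concentration bound, w.h.p. $H$ has $O(Mx^{3/2})$ eigenvalues in $[-x,\infty)$ for every $x=2^j\beta^4\le1$, $j\ge0$. With probability at least $1-1/M$ we have $z_k\ge z$, so $H_k\preceq H$. Summing over $j$, and bounding the number of remaining eigenvalues by $N$, proves (9).

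*Step 2: the block.* We suppress $k$ in $R$, $\Pi$ and the following quantities:
$$
m_i=a_i^\top Ra_i,\qquad\theta_i=1/\max\{1-m_i,\,1/\ell\}\in[1,\ell],\qquad\Theta=M\,\mathbb E[\theta_1a_1a_1^\top\mid\text{base}]\preceq\ell I .
$$
Given a base satisfying (9), Lemma 3 shows that w.h.p., for all block and arriving observations,
$$
m_i\lesssim1,\qquad\|\bar X\|\lesssim1,\qquad\|R\bar X\|^2\lesssim\beta^{-3},\qquad\|\bar X^\top R\bar X-\operatorname{diag}(m_i)\|\lesssim\beta, \tag{10}
$$
$$
\|\Pi X\|^2\lesssim\beta^5,\qquad\Big\|\Pi\Big(\frac MT\sum_{i\le T}\theta_ia_ia_i^\top-\Theta\Big)\Pi\Big\|\lesssim\ell\beta^{1/2}. \tag{11}
$$
Only the last bound in (10) needs comment. Repeated halving of the index set writes the off-diagonal part as a sum of $O(\log M)$ matrices. The norm of each is a maximum of norms $\|X_I^\top RX_{I'}\|$ over pairs of disjoint sets of columns. Condition on $X_I$ and apply Lemma 3 with $A=X_I^\top R$, for which $\mu+b\lesssim(T/M)\beta^{-3}\lesssim\beta^2$.

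Let $\mathcal V$ be the span of the top $K+1$ eigenvectors of $\Sigma$. Lemma 3 also gives, w.h.p.,
$$
\|W\|\lesssim1,\qquad w^\top W_0w\ge|w|^2/2\quad(w\in\mathcal V). \tag{12}
$$
For the eigenpairs $(\lambda_k,u_k)$ of $S$ with $k\le K+1$, put $v_k=\Sigma^{1/2}u_k/\sqrt{\lambda_k}$, or $v_k=0$ if $\lambda_k=0$. Under (12) we have $\lambda_k\ge\lambda_{K+1}(S_0)\ge\lambda_{K+1}(\Sigma)/2$, and
$$
Wv_k=\lambda_kBv_k,\qquad v_k^\top Wv_l=\delta_{kl},\qquad|v_k|\lesssim1 .
$$
For the last bound, the component of $v_k$ orthogonal to $\mathcal V$ has squared norm at most $\lambda_{K+1}(\Sigma)/\lambda_k\le2$. By (12), the other component then has squared norm at most $4(1+2\|W\|)$.

Put $\sigma=\sum_{k\le K+1}|X^\top v_k|^2$. Exchangeability gives $\mathbb E\sigma\le(K+1)T/M$. The min–max principle on $\operatorname{span}(v_1,\dots,v_k)$ gives $(1-\sigma)\lambda_k\le z_k\le\lambda_k$.

Let $\mathcal G$ be the event that $\sigma\le\beta^{9/2}$ and that (9)–(12) hold for all $k\le K$, with the arrivals omitted. Then $\mathbb P(\mathcal G^c)\lesssim\beta^{1/2}=\ell^{-4}$. It remains to bound the probability of
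$$
\mathcal E=\mathcal G\cap\{\gamma_K\le\ell^{1/4}/M\}.
$$
Let $\mathbb E_*$ denote expectation given the base and the *unordered* block. This conditioning fixes $\mathcal G$, $\mathcal E$ and the $v_k$. The departures become a uniform $\ell$-subset of the block.

*Step 3: arrivals and departures balance.* With the weights of level $k$, define
$$
Q_k(w)=M\sum_{i\in J_+}\theta_i(a_i^\top w)^2-M\sum_{i\in J_-}\Big(\theta_i(1-m_i)^2+\frac1\ell\Big)(a_i^\top w)^2 .
$$
We claim that
$$
\mathbb E_*Q_k(v)\ge-1-M\sigma/T \tag{13}
$$
for $v=v_k$ on $\mathcal G$, and also for $k=K$ and $v=v_{K+1}$ on $\mathcal E$.

Let $\lambda$ be the eigenvalue belonging to $v$. Put $b=X^\top v$ and $\delta=1-z_k/\lambda$, so that $|b|\le\beta^{9/4}$ and $|\delta|\lesssim\beta^{9/2}$. Since $H_kv=\delta Wv-Xb$,
$$
v=\Pi v+RXb-\delta RWv .
$$
By (10), $|v-\Pi v|\lesssim\beta^{1/2}$. Multiplying the identity by $X^\top$ and using (10) again, we find that the vector $((1-m_i)b_i)_{i\le T}$ is within $\tilde O(\beta^3)$ of $X^\top\Pi v$. By (11), therefore,
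$$
\frac MT\sum_{i\le T}\theta_i(1-m_i)^2b_i^2=v^\top\Theta v+\tilde O(\ell\beta^{1/2}).
$$
The arrivals contribute exactly $\ell\,v^\top\Theta v$ to $\mathbb E_*Q_k(v)$. Hence $\mathbb E_*Q_k(v)=\tilde O(\ell^{-2})-M|b|^2/T$, which proves (13).

*Step 4: a near-tie leaves a surplus.* On $\mathcal G$ put $w_k=v_k$ for $k\le K$, with one exception. On $\mathcal E$, let $w_K$ maximize $Q_K$ among the vectors $\cos\varphi\,v_K+\sin\varphi\,v_{K+1}$. On $\mathcal E$ we then have
$$
Q_K(w_K)=\tfrac12\big[Q_K(v_K)+Q_K(v_{K+1})\big]+\tfrac12\Big|\Xi+\sum_{i\in J_+}\xi_i^2\Big|,
$$
where $\xi_i=\sqrt{M\theta_i}\,a_i^\top(v_K+\mathrm iv_{K+1})$ and $\Xi\in\mathbb C$ is determined by the first window.

Condition on that window, so that the $\xi_i$ are i.i.d. By symmetrization and Khintchine's inequality, the last term has mean at least an absolute constant times $\sqrt\ell\;\mathbb E|\xi^2-\xi'^2|$, where $\xi,\xi'$ are independent copies. As $\theta_i\ge1$,
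$$
|\xi^2-\xi'^2|\ge2|\operatorname{Im}(\bar\xi\xi')|\ge2|U|,\qquad U=M\big[(a^\top v_K)(a'^\top v_{K+1})-(a^\top v_{K+1})(a'^\top v_K)\big].
$$
Now $\mathbb EU^2$ is twice the Gram determinant of $v_K,v_{K+1}$. These vectors are $W$-orthonormal, so $\mathbb EU^2\ge2\|W\|^{-2}\gtrsim1$. Writing $U$ in an orthonormal basis of their span shows $\|U\|_4\lesssim\|U\|_2$. Hölder's inequality then gives $\mathbb E|U|\gtrsim1$.

Define $Z=0$ off $\mathcal G$, and on $\mathcal G$ put
$$
Z=\sum_{k\le K}Q_k(w_k)-2\ell^{1/4}\mathbf 1_{\mathcal E}.
$$
Combining the surplus with (13) and $\mathbb E[M\sigma/T]\le K+1$ gives the first of the bounds
$$
\mathbb EZ\ge M^{-C\varepsilon}\sqrt\ell\;\mathbb P(\mathcal E)-\tilde O(1),\qquad\mathbb EZ_+^2\lesssim\ell^4. \tag{14}
$$
The second follows from (4), because $Z_+\le M\ell\,\mathbf 1_{\mathcal G}\sum_{i\in J_+}\sum_{l\le K+1}(a_i^\top v_l)^2$.

*Step 5: a variational bound.* Put
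$$
L=M\sum_{k\le K}\log\frac{\lambda_k(S')}{\lambda_k(S)},
$$
with $L=0$ if one of these eigenvalues vanishes. We show that
$$
L\ge Z-\tilde O(1)\quad\text{outside an event of probability }\tilde O(\ell^{-4}). \tag{15}
$$
Work on $\mathcal G$, assume (10) with the arrivals included, and assume
$$
\sum_{i\in J}\sum_{l\le K+1}(a_i^\top v_l)^2\le\frac{\ell^5}M,\qquad\sum_{i\in J}\sum_{k\le K}\sum_{l\le K+1}(a_i^\top R_kWv_l)^2\le M^{-3/5}. \tag{16}
$$
On $\mathcal G$ the two sums have means $\tilde O(\ell/M)$ and $\tilde O(\ell\beta^{-8}/M)$. For the departures this follows from the bounds on $\mathbb E\sigma$ and $\|R_kX\|$, and for the arrivals from independence. So these assumptions fail with probability $\tilde O(\ell^{-4})$.

For each $k$, put $b_i=a_i^\top w_k$ and define the test vector
$$
\psi_k=w_k+f_k,\qquad f_k=R_k\sum_{i\in J}\alpha_ia_i,\qquad\alpha_i=\begin{cases}-b_i,&i\in J_-,\\ \theta_ib_i,&i\in J_+.\end{cases}
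$$
Then $|b|^2\le|\alpha|^2\le\ell^7/M$ and $|f_k|^2\lesssim\beta^{-3}\ell^7/M$. By (16), $|w_l^\top Wf_k|\le|\alpha|M^{-3/10}$. Let $\Psi=[\psi_1,\dots,\psi_K]$. Since the $w_k$ are $W$-orthonormal, these bounds show that every entry of $F=\Psi^\top W'\Psi-I$ has absolute value at most $M^{-3/4}$.

By Poincaré's separation theorem and Hadamard's inequality,
$$
\prod_{k\le K}\lambda_k(S')\ge\frac{\det(\Psi^\top W'\Psi)}{\det(\Psi^\top B\Psi)}\ge\frac{\det(I+F)}{\prod_k\psi_k^\top B\psi_k}.
$$
Use $\log\det(I+F)\ge\operatorname{tr}F-\|F\|_F^2$, and $\log t\le t-1$ at $t=\lambda_k\psi_k^\top B\psi_k$. This gives
$$
L\ge M\sum_{k\le K}\psi_k^\top(W'-\lambda_kB)\psi_k-1. \tag{17}
$$

Fix $k$. The vector $(W-\lambda_kB)w_k$ vanishes, except when $k=K$ on $\mathcal E$. There it equals $\sin\varphi\,(1-\lambda_K/\lambda_{K+1})Wv_{K+1}$. In both cases,
$$
\psi_k^\top(W-\lambda_kB)\psi_k\ge f_k^\top(W-\lambda_kB)f_k-\frac{2\ell^{1/4}}M\mathbf 1_{\mathcal E}\mathbf 1_{k=K}. \tag{18}
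$$
With $\delta'=\lambda_k/z_k-1\lesssim\beta^{9/2}$, we have
$$
W-\lambda_kB\succeq(1+\delta')H_k-\delta'W_0+\sum_{i\in J_-}a_ia_i^\top .
$$
Since $RH_kR=-R$, (10) gives $f_k^\top H_kf_k=-\sum_Jm_i\alpha_i^2+\tilde O(\beta|\alpha|^2)$. It also shows that $(a_i^\top f_k)_{i\in J}$ is within $\tilde O(\beta|\alpha|)$ of $(m_i\alpha_i)_{i\in J}$, and that the terms in $\delta'$ are $\tilde O(\beta|\alpha|^2)$. Note that $\beta|\alpha|^2\le1/M$.

Now add $\psi_k^\top(W'-W)\psi_k$. Up to $\tilde O(1/M)$ and the indicator term in (18), the $k$th summand of (17) is at least
$$
\sum_{J_-}\big[-m_i\alpha_i^2+m_i^2\alpha_i^2-(b_i+m_i\alpha_i)^2\big]+\sum_{J_+}\big[-m_i\alpha_i^2+(b_i+m_i\alpha_i)^2\big].
$$
A departure contributes $-(1-m_i)b_i^2$, and $1-m_i\le\theta_i(1-m_i)^2+1/\ell$. For an arrival, the inequality $t^2\ge2\alpha_it-\alpha_i^2$ bounds the contribution below by
$$
2\alpha_ib_i-(1-m_i)\alpha_i^2\ge\theta_ib_i^2,
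$$
because $(1-m_i)\theta_i\le1$. The total is at least $Q_k(w_k)/M$, which proves (15).

*Step 6: symmetry.* The pair $(S,S')$ is exchangeable, so $L$ clipped to $[-\ell^4,\ell^4]$ has mean zero. The exceptional event in (15) costs at most $2\ell^4$ times its probability, which is $\tilde O(1)$. Thus
$$
0\ge\mathbb E\min(Z,\ell^4)-\tilde O(1)\ge\mathbb EZ-\ell^{-4}\,\mathbb EZ_+^2-\tilde O(1).
$$
By (14), $\mathbb P(\mathcal E)\lesssim\ell^{-1/2}$. ∎

### A.4 The unstable laws (Theorem 3)

Let $e_0,\dots,e_{N-1}$ be orthonormal. Fix an integer $q\ge1$, a number $n_0\le M/2$, a positive half-integer $t_0$ and a small $\delta>0$. With probability $n_0/M$ an observation is *rare*:
$$
r=\sqrt{\delta^j/t_0}\;e_0+\sqrt{1-\delta^j}\;e_j,\qquad j\text{ uniform on }\{1,\dots,N-1\}.
$$
Otherwise it is *ordinary*: $r=\sqrt{\xi/t_0}\,e_0$, with $\xi$ uniform on $\{0,\dots,q\}$. Let $t$ be the sum of the $\xi$ in a window.

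*The leading eigenvector.* Suppose that the rare labels in a window are distinct, say $j_1<\dots<j_n$, and that
$$
k:=t_0+\tfrac12-t\in\{1,\dots,n-1\}. \tag{19}
$$
The Gram matrix of the window is $\operatorname{diag}(g)+hh^\top$. Here $h_i=e_0^\top r_i$, and $g_i$ equals $1-\delta^j$ for a rare observation and $0$ for an ordinary one. This matrix has at most one eigenvalue $1+\mu$ with $\mu>0$. It is characterized by $\sum_ih_i^2/(1+\mu-g_i)=1$, that is,
$$
\frac t{1+\mu}+\sum_{l\le n}\frac{\delta^{j_l}}{\mu+\delta^{j_l}}=t_0 .
$$
At $\mu=u\delta^{j_k}$ the left side tends to $t+k-1+1/(1+u)$ as $\delta\to0$. By monotonicity, the root exists and satisfies $\mu\sim\delta^{j_k}$.

The Gram eigenvector has entries $h_i/(1+\mu-g_i)$. The entry with label $j_k$ has order $\delta^{-j_k/2}$, and all others have smaller order. So the leading eigenvector of $S$ tends to $\pm e_{j_k}$.

For a demeaned window, the same formulas hold with $h_i-\nu$ in place of $h_i$, where $\nu$ is the mean of the $h_i$ with weights $1/(1+\mu-g_i)$. At $\mu=u\delta^{j_k}$ we have $\nu=O(\delta^{j_k/2})$, and the limit $1/(1+u)$ becomes $1/(1+u+u/(n-k))$. The root again has order $\delta^{j_k}$. The dominant entries are now those with $l\ge k$. Those with $l>k$ are asymptotically equal, and all entries sum to zero. The limiting direction is therefore
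$$
e_{j_k}-\frac1{n-k}\sum_{l>k}e_{j_l}.
$$

In both cases different values of $k$ give orthogonal limits. Hence $\widehat D_1\to\sqrt2$ as $\delta\to0$ on the following event $\mathcal A$: the labels are distinct, (19) holds for both windows, and the departure and arrival are ordinary with different $\xi$. There are finitely many configurations, so the convergence is uniform on $\mathcal A$. The probability of $\mathcal A$ does not depend on $\delta$.

*Choice of parameters.* Take $t_0$ to be a half-integer nearest to $\mathbb Et+n_0/4$. A label repeats with probability at most $(1+1/M)\,n_0^2/(2(N-1))$. Also $n_0/2\le n\le2n_0$ with probability $1-O(1/n_0)$.

For part 1, choose $q\to\infty$ and $n_0$ with $q\sqrt M\ll n_0\ll\min(\sqrt N,M)$. Since $\operatorname{Var}t\le q^2M$, Chebyshev's inequality gives (19) with probability tending to one. Thus $\mathbb P(\mathcal A)\to1$.

For part 2, take $q=1$ and $n_0=\sqrt N/2$. With probability bounded below, the labels are distinct, $n_0/2\le n\le2n_0$, and the exchanged observations are ordinary and different. Given the rare observations, the shared part of $t$ is binomial with parameters $M-1-n$ and $1/2$. Condition (19) holds for both windows at $n-2$ of its values, all within $O(\sqrt M)$ of its mean. The local limit theorem gives $\mathbb P(\mathcal A)\ge c'\sqrt{N/M}$.

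For part 3, take $q=1$, $n_0=M/2$ and $M^3$ labels, so that $\mathbb P(\mathcal A)\to1/8$. Fix $\delta\le1/2$ small enough that $\widehat D_1>1.41$ on $\mathcal A$. In each rare observation, replace $e_j$ by an independent uniform unit vector in $e_0^\perp$, and let $N\to\infty$ with the labels fixed. On $\mathcal A$ the Gram matrix of the $M+1$ observations converges in probability to the previous one. So does $\widehat D_1$, because both leading eigenvalues are simple.

Finally, $h_i^2\le4\,\mathbb Eh_i^2$ and $g_i\le4\,\mathbb Eg_i$. The $e_0$ component and the spherical component of $r$ are uncorrelated, and the uniform law on a sphere is sub-Gaussian. The law of $r$ is therefore sub-Gaussian relative to $\Sigma$ with an absolute constant. ∎
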